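\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\tX}{\widetilde X}
\newcommand{\tx}{\widetilde x}
\newcommand{\convd}{\stackrel{D}{\longrightarrow}}

\begin{document}

\title{The price of an unknown threshold under a semiparametric regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a regression function that is linear above an unknown threshold $u_0$ and unrestricted below it. Asymptotically normal estimators of the intercept and slope are available, but they discard a fixed margin of data above the estimated threshold. In this paper we determine exactly how much of the resulting loss is unavoidable. Let $s(u)$ be the asymptotic quadratic risk of least squares when the threshold is known to be $u$, and let $e$ be any real function. An estimator with asymptotic risk at most $s(u_0)+e(u_0)$ at every fixed regression function exists if and only if $e\ge0$ and
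\[
e(w)\ \ge\ \limsup_{u\uparrow w}\ 2\,\{s(w)-s(u)\}\,\log\frac1{e(u)}\qquad\text{for every }w .
\]
Hence the known-threshold risk can be approached as closely as desired, but an estimator with finite risk can guarantee it at only countably many thresholds, and no attainable bound is best. We also characterize the attainable lengths of confidence intervals. Among asymptotically normal estimators, we show that rounding an estimated threshold up to a grid gives a complete class.
\end{abstract}

\section{Introduction}

A straight line often describes the relation between a response $Y$ and a covariate $X$ on only part of the range of $X$. Boente, Leonardi, Rodriguez and Sued (2023) formalized this situation through the \textsl{threshold semiparametric regression model}, in which $Y=r(X)+\varepsilon$ and $r(x)=\alpha_0+\beta_0x$ for $x$ above an unknown threshold $u_0$. Nothing is assumed about the shape of $r$ below $u_0$. Their examples are the prediction of ozone concentration at high wind speeds and, with the direction reversed, calibration in spectroscopy. In both, the threshold is located so that the line can be used.

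Boente et al.\ (2023) construct a consistent estimator $\widehat u_n$ of $u_0$. To obtain a limit distribution for the coefficients, they fit the line to the observations with $X_i\ge\widehat u_n+\psi$, where $\psi>0$ is a fixed safety margin. The asymptotic covariance matrix is then $\Sigma_{u_0+\psi}$, whereas an oracle who knows the threshold obtains the smaller matrix $\Sigma_{u_0}$. Can the margin be removed, by this or any other method? If not, what is the least that must be paid for not knowing $u_0$?

Earlier work on thresholds suggests that nothing need be paid. When both regimes are parametric, the least squares coefficients typically behave as if the threshold were known; see Chan (1993), Hansen (2000) and Hidalgo, Lee and Seo (2019). Nonparametric departures from a baseline were studied by Mallik et al.\ (2011), Mallik, Banerjee and Sen (2013), Vogt and Dette (2015) and Hu\v skov\'a, Neumeyer and Selk (2026), whose main concern is the location of the change. For the coefficients in the present model, the fixed-margin theorem is the best result known to us.

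The question also belongs to the theory of estimation under model uncertainty. With finitely many nested regular models, consistent selection attains the oracle distribution at every fixed parameter. Its cost appears along parameters that move with the sample size, as stressed by Leeb and P\"otscher (2008). The trade-off between the risk in a submodel and the maximum risk was studied by Hodges and Lehmann (1952), Bickel (1983, 1984), Brown and Low (1996) and Armstrong, Kline and Sun (2024). Bounds on the maximum risk need not constrain the behaviour at fixed parameters: Brown, Low and Zhao (1997) exhibit nonparametric problems in which every point is a point of superefficiency. In the other direction, Ritov and Bickel (1990) give semiparametric models whose information bounds cannot be attained because no polynomial rate is possible. Our model differs from these, since root-$n$ normal estimators exist and come arbitrarily close to the bound.

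We answer the question by describing all the risk bounds, as functions of the threshold, that an estimator can satisfy at every fixed regression function. The description is the inequality in the abstract. No regularity is required of the estimator or of the function $e$. The inequality is necessary even when the errors are normal, the design distribution is known and $r$ is infinitely differentiable, and it is sufficient under second moments alone. We give similar descriptions for asymptotically normal estimators and for confidence intervals. One consequence is a simple estimator whose asymptotic covariance matrix is strictly smaller than $\Sigma_{u_0+\psi}$ at every $u_0$.

Several ingredients are classical. The estimators attaining the bound use the limited translation idea of Efron and Morris (1971), which Bickel (1984) applied to two nested models. The lower bounds use Baire's theorem, the convolution theorem of H\'ajek (1970) in an averaged form that goes back to Le Cam, and the testing argument of Bahadur (1964). Topological obstructions to estimation appear already in Le Cam and Schwartz (1960). What is new, to our knowledge, is an inequality between fixed-parameter risks at neighbouring thresholds, together with the proof that it is the only constraint.

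The paper is organized as follows. Section \ref{sec:model} presents the model and the estimators, and Section \ref{sec:asymp} states the main results. Section \ref{sec:example} works them out for a uniform covariate, and Section \ref{sec:final} contains some final comments. The proofs are given in the Appendix.

\section{The coefficients and their estimation}\label{sec:model}

\subsection{The model and the oracle risk}

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair satisfying $Y=r(X)+\varepsilon$. The threshold of $r$ is
\[
u_0=\inf\{u:\ \PP(X\ge u)>0\text{ and $r(X)$ is a.s.\ an affine function of $X$ on }\{X\ge u\}\}.
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[\textbf{C1}] The error $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. Moreover, $\EE X^2<\infty$ and $\EE\, r(X)^2<\infty$.
\item[\textbf{C2}] The distribution function $F$ of $X$ is continuous, and its support is an interval with endpoints $-\infty\le a<b\le\infty$.
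\item[\textbf{C3}] The threshold belongs to $\cI=(a,\gamma)$, where $a<\gamma\le b$.
\end{itemize}
We regard $F$, $\sigma$ and $\gamma$ as fixed, while $r$ and the error distribution vary. Boente et al.\ (2023) take $\gamma<b$ and also assume $\EE(X^2Y^2)<\infty$. Neither restriction is needed here.

Write $\tx=(1,x)^\top$ and $\theta_0=(\alpha_0,\beta_0)^\top$, so that $r(x)=\theta_0^\top\tx$ above $u_0$. The target is $\tau(r)=A\theta_0$, where $A$ is a fixed $q\times2$ matrix of rank $q\in\{1,2\}$. This covers the slope, the value of the line at a point, and the pair of coefficients under any positive definite quadratic loss. For $a<u<b$, put
\[
M_u=\EE\big(\tX\tX^\top\ind_{\{X\ge u\}}\big),\qquad \Sigma_u=\sigma^2M_u^{-1},\qquad S_u=A\Sigma_uA^\top,\qquad s(u)=\operatorname{tr}S_u .
\]
By \textbf{C2}, these are continuous in $u$, and $M_u-M_w$ is positive definite for $u<w$. Hence $S_w-S_u$ is positive definite and $s$ is strictly increasing. We write $\preceq$ for the usual order on symmetric matrices and $|\cdot|$ for the Euclidean norm.

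For an estimator $T=(T_n)$ let $\xi_n(r)=\sqrt n\,\{T_n-\tau(r)\}$. Its asymptotic risk at $r$ is
\[
R(T,r)=\lim_{K\to\infty}\limsup_{n\to\infty}\ \EE_r\min\{|\xi_n(r)|^2,K\}.
\]
When $\xi_n(r)$ converges in distribution, this is the second moment of the limit. Least squares on $\{X_i\ge u_0\}$ has risk $s(u_0)$, which we call the oracle risk. We say that $e:\cI\to\RR$ is an \textsl{attainable excess risk} if some estimator satisfies
\begin{equation}\label{eq:attain}
R(T,r)\le s(u_0)+e(u_0)
\end{equation}
for every regression function and error distribution allowed by \textbf{C1} to \textbf{C3}.

The lower bounds use only smooth regression functions. Fix any $\kappa\in\{0,1,\dots,\infty\}$. Let $\cC_w$ be the space of functions $r(x)=\theta^\top\tx+h(x)$ on $\RR$, where $h$ has $\kappa$ continuous derivatives, vanishes on $[w,\infty)$, and tends to zero at $-\infty$ together with these derivatives. Convergence in $\cC_w$ means convergence of $\theta$ and uniform convergence of $h$ and of each of these derivatives. This makes $\cC_w$ a separable Fr\'echet space. For $w\in\cI$, let $\cC_w^0$ be the set of its elements with threshold exactly $w$. A property holds for \textsl{generic} $r\in\cC_w$ if it fails only on a meagre set, that is, a countable union of nowhere dense sets. By Lemma \ref{lem:top} and Baire's theorem, such a property holds on a dense subset of $\cC_w^0$.

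\subsection{The estimators}\label{sec:est}

Let $\PP_n$ denote the empirical mean and $\widehat\theta_u$ the least squares estimator of $\theta_0$ based on the observations with $X_i\ge u$. An estimator is set to zero whenever its definition does not apply.

We first need a threshold estimator that errs on a known side. Take $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$, and define
\[
G_n(u)=\inf_{\theta\in\RR^2}\ \sup_{v\ge u}\ \Big|\PP_n\big\{(Y-\theta^\top\tX)\ind_{\{X\ge v\}}\big\}\Big|,\qquad
\widetilde u_n=\inf\{u:\ G_n(u)\le\lambda_n\}.
\]
Thus $\widetilde u_n$ is the first point above which some line leaves small cumulative residuals. The construction follows the thresholding principle of Vogt and Dette (2015) and Hu\v skov\'a et al.\ (2026); see also Donoho (1988) on one-sided inference.

\begin{lemma}\label{lem:pilot}
For every $c<u_0$, we have $\PP(c<\widetilde u_n\le u_0)\to1$.
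\end{lemma}

A \textsl{grid} is a family of pairwise disjoint intervals $(c,d]$, with $c<d<b$, that covers $\cI$. These intervals, of which there are at most countably many, are called cells. We write $\lceil u\rceil$ for the right endpoint of the cell containing $u$. By Lemma \ref{lem:pilot}, $\widetilde u_n$ falls in the cell of $u_0$ with probability tending to one, even when $u_0$ is the endpoint of its cell. The \textsl{rounded estimator} of $\theta_0$ is $\widehat\theta_{\lceil\widetilde u_n\rceil}$. It requires no knowledge of $F$ or $\sigma$.

Our second estimator is intended for thresholds at, or just below, a given $w\in\cI$. Choose points $a<c_0<c_1<\cdots$ increasing to $c_\infty=w$, and non-negative radii $t_1,t_2,\dots,t_\infty$. Compute $\widetilde u_m$ from the first $m=\lfloor\sqrt n\rfloor$ observations. Put $J=j$ if $\widetilde u_m\in(c_{j-1},c_j]$, and $J=\infty$ if there is no such $j$. Let $\widehat\theta'_u$ be the version of $\widehat\theta_u$ based on the remaining observations, and let $\Pi_t$ be the projection of $\RR^q$ onto $\{|y|\le t\}$. Define
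\begin{equation}\label{eq:lt}
T_n^w=A\widehat\theta'_w+n^{-1/2}\,\Pi_{t_J}\Big(\sqrt n\,A\big(\widehat\theta'_{c_J}-\widehat\theta'_w\big)\Big).
\end{equation}
This estimator moves from the safe fit above $w$ towards the fit above $c_J$, but by no more than $t_J/\sqrt n$. An estimator for the whole model is obtained by assigning one such rule to each cell of a grid and using the rule of the cell that contains $\widetilde u_n$.

\section{Asymptotic properties}\label{sec:asymp}

For a non-negative function $e$ and $w\in\cI$, define
\[
L_e(w)=\limsup_{u\uparrow w}\ 2\,\{s(w)-s(u)\}\,\log_+\frac1{e(u)}\ \in[0,\infty].
\]
Here $u<w$, $\log_+x=\max(\log x,0)$ and $\log_+(1/0)=\infty$. Our main result is the following.

\begin{theorem}\label{thm:risk}
Assume \textbf{C1} to \textbf{C3}.
\begin{itemize}
\item[a)] A function $e:\cI\to\RR$ is an attainable excess risk if and only if $e\ge0$ and
\begin{equation}\label{eq:main}
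e(w)\ge L_e(w)\qquad\text{for every }w\in\cI .
\end{equation}
\item[b)] Let the errors be normal, $w\in\cI$ and $e:(a,w)\to[0,\infty]$. Suppose that $R(T,r)\le s(u)+e(u)$ for all $u\in(a,w)$ and $r\in\cC_u^0$. If $L_e(w)>0$, then
\[
R(T,r)\ge s(w)+L_e(w)\qquad\text{for generic }r\in\cC_w .
\]
\end{itemize}
\end{theorem}

\begin{remark}\rm
The form of \eqref{eq:main} has the following informal explanation. The observations between $u$ and $w$ reduce the variance by $\delta=s(w)-s(u)$. To keep all but $e(u)$ of this gain, an estimator must trust these observations until they disagree with the others by about $\{2\log(1/e(u))\}^{1/2}$ standard errors. A slightly smaller departure from the line goes unnoticed and causes a squared bias of about $2\delta\log(1/e(u))$. For two nested models this is the phenomenon found by Bickel (1983) and Brown and Low (1996), and the harmful departure depends on $n$. Here a single regression function can carry infinitely many such departures, accumulating at $w$, each harmful at its own sample size.
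\end{remark}

The next result shows that the oracle risk is the infimum of the attainable bounds and that none of these bounds is minimal.

\begin{corollary}\label{cor:risk}
Assume \textbf{C1} to \textbf{C3}.
\begin{itemize}
\item[a)] Every positive continuous function is an attainable excess risk.
\item[b)] Let $E\subset\cI$. There is an estimator whose risk is finite at every $r$, and at most $s(u_0)$ whenever $u_0\in E$, if and only if no strictly increasing sequence in $E$ has its limit in $\cI$. Such a set $E$ is countable and nowhere dense.
\item[c)] If $e$ is attainable, so is $e'=\max(e/2,L_e)$. Moreover, $e'\le e$ everywhere and $e'=e/2<e$ outside a countable set.
\end{itemize}
\end{corollary}

In regular parametric models it is superefficiency that is confined to a small set; see Le Cam (1953) and Vovk (2009). Part b) says that in the threshold model this happens to efficiency itself.

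The estimators \eqref{eq:lt} generally have non-normal limits. If a normal limit is required, nothing improves on rounding.

\begin{theorem}\label{thm:normal}
Assume \textbf{C1} to \textbf{C3}. In b) and c), let the errors be normal.
\begin{itemize}
\item[a)] For every grid, $\sqrt n\,(\widehat\theta_{\lceil\widetilde u_n\rceil}-\theta_0)\convd\cN(0,\Sigma_{\lceil u_0\rceil})$.
\item[b)] Let $V(u)$, $u\in\cI$, be symmetric matrices. Suppose that, for all $u\in\cI$ and $r\in\cC_u^0$, the error $\xi_n(r)$ of some estimator has a normal limit with covariance matrix $\preceq V(u)$. Then there is a grid such that $S_{\lceil u\rceil}\preceq V(u)$ for all $u\in\cI$.
\item[c)] Take $\kappa=0$. Suppose that $\xi_n(r)\convd\cN(0,S_{u_0})$ for every continuous piecewise linear $r$ with finitely many pieces and threshold in $\cI$. Then, for every $w\in\cI$ and generic $r\in\cC_w$, a subsequence of $|\xi_n(r)|$ tends to infinity in probability.
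\end{itemize}
\end{theorem}

\begin{remark}\rm
Suppose that $\gamma+\psi\le b$ and take as cells the intervals $(k\psi,(k+1)\psi]$, $k\in\mathbb Z$, that meet $\cI$. Then $\lceil u_0\rceil<u_0+\psi$, so the covariance matrix in a) is strictly smaller, at every $u_0$, than the matrix $\Sigma_{u_0+\psi}$ of Boente et al.\ (2023). Part c) shows that no choice of a vanishing margin, deterministic or data-driven, gives the oracle distribution throughout the model. A procedure that gives it for all continuous segmented regressions is not even root-$n$ consistent at a generic continuous function.
\end{remark}

We turn to confidence intervals. Let $q=1$, fix $\nu\in(0,1)$ and put $z(\nu)=\Phi^{-1}(1-\nu/2)$, where $\Phi$ is the standard normal distribution function. Consider closed intervals $T_n\pm H_n/\sqrt n$, where $H_n\ge0$ is a statistic. The oracle interval has $H_n=z(\nu)\sqrt{s(u_0)}$. We call $e:\cI\to\RR$ an \textsl{attainable excess length} if some sequence of intervals satisfies
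\begin{equation}\label{eq:ci}
\liminf_{n\to\infty}\PP_r\big(|\xi_n(r)|\le H_n\big)\ge1-\nu,\qquad
H_n\le z(\nu)\sqrt{s(u_0)}+e(u_0)+o_{\PP}(1)
\end{equation}
for every regression function and error distribution allowed by \textbf{C1} to \textbf{C3}.

\begin{theorem}\label{thm:ci}
Assume \textbf{C1} to \textbf{C3}.
\begin{itemize}
\item[a)] A function $e:\cI\to\RR$ is an attainable excess length if and only if $e\ge0$ and $L_e(w)=0$ for every $w\in\cI$.
\item[b)] Let the errors be normal, $w\in\cI$ and $e\ge0$. Suppose that \eqref{eq:ci} holds for all $u\in(a,w)$ and $r\in\cC_u^0$, and that $\omega=\{L_e(w)/s(w)\}^{1/2}\in(0,\infty]$. Then, for generic $r\in\cC_w$,
\[
\liminf_{n\to\infty}\PP_r\big(|\xi_n(r)|\le H_n\big)\ \le\ \Phi\big(z(\nu)-\omega\big)-\Phi\big(-z(\nu)-\omega\big)\ <\ 1-\nu .
\]
\end{itemize}
\end{theorem}

For point estimation, a very small excess just below $w$ can be paid for by a larger excess at $w$. For intervals no such payment is possible. In particular, intervals that are valid and have the oracle length at all thresholds below $w$ have lower limiting coverage zero at a generic function with threshold $w$.

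\section{An example}\label{sec:example}

Let $X$ be uniform on $[0,1]$, as in the simulations of Boente et al.\ (2023), and let the target be the slope. Then $s(u)=12\sigma^2/(1-u)^3$. The table gives the ratio of the asymptotic variance to that of the oracle at two thresholds used in that study, with $\gamma=0.9$. The entries are computed from this formula.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $u_0=0.5$ & $u_0=0.75$\\
\hline
Margin $\psi=0.1$ & 1.95 & 4.63\\
Rounding up to a multiple of $0.1$ & 1.00 & 1.95\\
\hline
\end{tabular}
\end{center}
For $\gamma=1$ and any $\eta>0$, the grid with endpoints $1-(1+\eta)^{-k/3}$, $k\ge0$, keeps this ratio below $1+\eta$ at every $u_0\in(0,1)$.

Suppose now that the threshold is believed to be near a value $w$. The excess risk $e(u)=(u-w)^2$ has $L_e\equiv0$, so it is attainable. No asymptotically normal estimator attains it, because Theorem \ref{thm:normal} b) would require $e(u)\ge s(w)-s(u)$ just below $w$. Non-normal limits therefore bring a real gain.

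Finally, ask for $e(u)=\exp\{-k/(w-u)\}$ at all $u<w$, where $k>0$. By Theorem \ref{thm:risk}, the smallest excess risk at $w$ compatible with this request is exactly $2k\,s'(w)=72k\sigma^2/(1-w)^4$.

\section{Final comments}\label{sec:final}

The safety margin in the threshold semiparametric regression model reflects a real obstruction. The loss it causes can be made arbitrarily small, and can be removed at a suitable countable set of thresholds, but it cannot be removed everywhere. Inequality \eqref{eq:main} states exactly what is possible.

Like the results of Boente et al.\ (2023), ours concern a fixed regression function as $n\to\infty$. This strengthens the lower bounds, which also hold for the untruncated mean squared error. The upper bounds are not uniform in $r$. For instance, the rounded estimator may need a large sample when $u_0$ lies just above the left endpoint of its cell, and we have not studied the choice of grid for a given $n$. The estimators used for Theorems \ref{thm:risk} and \ref{thm:ci} are tuned to $s$ and $e$, so they depend on $F$ and $\sigma$, as do the bounds they meet. Lastly, the lower bounds rely on $r$ being free below the threshold, and they do not exclude oracle efficiency in smaller models such as two-phase regression.

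\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

For $w\in\cI$, let $\cR_w$ be the space of functions in $L^2(F)$ that are affine on $[w,\infty)$. The map $\tau$ is linear on $\cR_w$. Put
\[
\|g\|^2=\frac{\EE\, g(X)^2}{\sigma^2},\qquad W_n(g)=\frac1{\sigma^2\sqrt n}\sum_{i=1}^ng(X_i)\varepsilon_i,\qquad \chi_v(x)=A\Sigma_v\tx\,\ind_{\{x\ge v\}} .
\]
For $t\in\RR^q$ we have $t^\top\chi_v\in\cR_v$ and $\tau(t^\top\chi_v)=S_vt$. For $u\le w$,
\[
\sigma^{-2}\,\EE\{\chi_u(X)\chi_w(X)^\top\}=\sigma^{-2}A\Sigma_uM_w\Sigma_wA^\top=S_u .
\]
The central limit theorem therefore gives
\begin{equation}\label{eq:clt}
\big(W_n(\chi_u),\,W_n(\chi_w-\chi_u)\big)\convd(Z,D)\sim\cN(0,S_u)\otimes\cN(0,S_w-S_u).
\end{equation}
For fixed $v\in[u_0,b)$, the normal equations and the law of large numbers give
\begin{equation}\label{eq:ls}
\sqrt n\,A(\widehat\theta_v-\theta_0)=W_n(\chi_v)+o_\PP(1),
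\end{equation}
and the same holds for $\widehat\theta'_v$ because $m/n\to0$.

\subsection{Proof of Lemma \ref{lem:pilot}}

Taking $\theta=\theta_0$ gives $G_n(u_0)\le\sup_{v}|\PP_n(\varepsilon\ind_{\{X\ge v\}})|$ almost surely. Conditionally on the covariates, Kolmogorov's maximal inequality applies to the errors listed in decreasing order of $X_i$. Hence $\PP(\widetilde u_n>u_0)\le\sigma^2/(n\lambda_n^2)\to0$.

Fix $u\in(c,u_0)$. The vectors $\EE\{(Y,1,X)\ind_{\{X\ge v\}}\}$, $v\ge u$, span $\RR^3$. Indeed, if $(y_0,y_1,y_2)$ is orthogonal to all of them, then $y_0r(X)+y_1+y_2X=0$ a.s.\ on $\{X\ge u\}$. Since $u<u_0$, this forces $y_0=0$, and then $y_1=y_2=0$ by \textbf{C2}.

Choose three of these vectors as the rows of an invertible matrix $\Gamma$, and let $\Gamma_n$ be its empirical version. Since $|(1,-\theta^\top)|\ge1$ for all $\theta$, the quantity $\sqrt3\,G_n(u)$ is at least the smallest singular value of $\Gamma_n$, which has a positive almost sure limit. So $\PP(G_n(u)>\lambda_n)\to1$. As $G_n$ is non-increasing, $\PP(\widetilde u_n\ge u)\to1$. \qed

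\subsection{Some preliminary results for the upper bounds}

\begin{lemma}\label{lem:cover}
For each $w\in\cI$ let $c(w)\in(a,w)$. There is a grid in which every cell is contained in some $(c(w),w]$.
\end{lemma}

\begin{proof}
The union $U$ of the open intervals $(c(w),w)$ is the union of countably many of them. If $w<w'$ are both in $\cI\setminus U$, then $w\le c(w')$. So the intervals $(c(w),w)$, $w\in\cI\setminus U$, are disjoint, and $\cI\setminus U$ is countable. Thus countably many intervals $I_1,I_2,\dots$ of the form $(c(w),w]$ cover $\cI$. Each set $I_k\setminus\bigcup_{i<k}I_i$ is a finite disjoint union of intervals $(c,d]$, and these form the grid.
\end{proof}

Lemmas \ref{lem:pilot} and \ref{lem:cover} reduce attainability to a local problem. Suppose that, for each $w\in\cI$, some procedure satisfies \eqref{eq:attain} whenever $u_0\in(c(w),w]$. Assign to each cell a procedure valid on that cell, and select the cell with $\widetilde u_n$. The result coincides with a valid procedure with probability tending to one, so it satisfies \eqref{eq:attain} for all $u_0\in\cI$. The same applies to \eqref{eq:ci}. We refer to this step as \textsl{gluing}.

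\begin{lemma}\label{lem:local}
Let $w\in\cI$, $e\ge0$ and $L=L_e(w)<\infty$. The points $c_j$ and radii $t_j$ in \eqref{eq:lt} can be chosen so that $\delta_j=s(w)-s(c_j)$ and $p_j=s(c_j)-s(c_{j-1})$ satisfy
\begin{equation}\label{eq:pj}
\delta_j\le1/3,\qquad p_j\le\delta_j\,e(u)\quad\text{for all }u\in(c_{j-1},c_j],
\end{equation}
and $T^w$ has the following properties.
\begin{itemize}
\item[a)] If $u_0\in(c_{j-1},c_j]$, then $\PP(J=j)\to1$ and $\xi_n(r)\convd Z+\zeta$, where $Z\sim\cN(0,S_{c_j})$ is independent of $\zeta$, $\PP(\zeta\ne0)\le p_j$ and $\EE|\zeta|^2\le2\delta_jp_j$.
\item[b)] If $u_0=w$, then $J\to\infty$ in probability and $R(T^w,r)\le s(w)+L$. If also $L=0$, then $\xi_n(r)\convd\cN(0,S_w)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\delta(v)=s(w)-s(v)$ and $\Lambda(u)=\sup_{u\le v<w}2\delta(v)\log_+\{1/e(v)\}$. Then $\Lambda(u)$ decreases to $L$ as $u\uparrow w$. Choose $c_0\in(a,w)$ with $\Lambda(c_0)<\infty$ and $\delta(c_0)\le1/3$. Given $c_{j-1}$, let $c_j\in(c_{j-1},w)$ solve
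\[
s(c_j)-s(c_{j-1})=\delta(c_j)\exp\Big\{-\frac{\Lambda(c_{j-1})}{2\delta(c_j)}\Big\}.
\]
A solution exists because, as $c_j$ runs from $c_{j-1}$ to $w$, the left side increases continuously from zero and the right side decreases continuously to zero. If the limit of $c_j$ were smaller than $w$, the right sides would be bounded away from zero, although the left sides are summable. Hence $c_j\uparrow w$. For $u\in(c_{j-1},c_j]$,
\[
e(u)\ge\exp\Big\{-\frac{\Lambda(c_{j-1})}{2\delta(u)}\Big\}\ge\exp\Big\{-\frac{\Lambda(c_{j-1})}{2\delta_j}\Big\}=\frac{p_j}{\delta_j},
\]
which proves \eqref{eq:pj}. Set $t_j^2=\Lambda(c_{j-1})+2\delta_j\log(1/\delta_j)$ and $t_\infty^2=L$. Then $t_j^2\to L$ and $\exp\{-t_j^2/(2\delta_j)\}=p_j$.

a) Lemma \ref{lem:pilot} gives $\PP(J=j)\to1$. By \eqref{eq:clt} and \eqref{eq:ls} with $u=c_j$, the error converges to $Z+\zeta$ with $\zeta=D-\Pi_{t_j}(D)$, so that $|\zeta|=(|D|-t_j)_+$. The covariance matrix of $D$ has trace $\delta_j$, and $q\le2$. So $|D|^2/\delta_j$ is stochastically smaller than a chi-squared variable with two degrees of freedom, that is, $\PP(|D|^2>x)\le\exp\{-x/(2\delta_j)\}$. Consequently $\PP(\zeta\ne0)\le p_j$ and
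\[
\EE|\zeta|^2\le\EE(|D|^2-t_j^2)_+\le\int_{t_j^2}^\infty\exp\{-x/(2\delta_j)\}\,dx=2\delta_jp_j .
\]

b) Lemma \ref{lem:pilot} gives $J\to\infty$, so $t_J^2\to L$ in probability. When $L=0$, the limit law follows from \eqref{eq:ls}. For the risk bound, let $M_{n,v}=n^{-1}\sum_{i>m}\tX_i\tX_i^\top\ind_{\{X_i\ge v\}}$. We work on the event that $M_{n,w}$ is invertible, whose probability tends to one. The normal equations give
\[
\sqrt n(\widehat\theta'_{c_J}-\widehat\theta'_w)=N_n-M_{n,c_J}^{-1}(M_{n,c_J}-M_{n,w})\sqrt n(\widehat\theta'_w-\theta_0),
\]
where
\[
N_n=M_{n,c_J}^{-1}\,\frac1{\sqrt n}\sum_{i>m}\tX_i(Y_i-\theta_0^\top\tX_i)\ind_{\{c_J\le X_i<w\}}.
\]
On $\{J\ge j\}$ we have $0\preceq M_{n,c_J}-M_{n,w}\preceq M_{n,c_j}-M_{n,w}$. Letting $n$ and then $j$ tend to infinity shows that $M_{n,c_J}-M_{n,w}=o_\PP(1)$. Since $\Pi_t$ is 1-Lipschitz,
\[
\xi_n(r)=\xi_n'+o_\PP(1),\qquad \xi_n'=\sqrt n\,A(\widehat\theta'_w-\theta_0)+\Pi_{t_J}(AN_n).
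\]
Condition on the first $m$ observations, on all covariates, and on the errors with $X_i<w$. The second term of $\xi'_n$ is then constant. The first has mean zero and covariance matrix $\sigma^2AM_{n,w}^{-1}A^\top$. Thus the conditional mean of $|\xi_n'|^2$ is at most
\[
\sigma^2\operatorname{tr}(AM_{n,w}^{-1}A^\top)+t_J^2=s(w)+L+o_\PP(1).
\]
Jensen's inequality and bounded convergence give $\limsup_n\EE\min(|\xi_n'|^2,K)\le s(w)+L$. The truncated loss is bounded and Lipschitz, so the same bound holds for $\xi_n(r)$.
\end{proof}

\subsection{Some preliminary results for the lower bounds}

In this subsection the errors are normal and $T$ is an arbitrary estimator. Let $\PP_r$ be the law of the sample. Under $\PP_r$,
\begin{equation}\label{eq:lan}
\log\frac{d\PP_{r+g/\sqrt n}}{d\PP_r}=W_n(g)-\frac{\PP_n\,g(X)^2}{2\sigma^2}=W_n(g)-\frac{\|g\|^2}2+o_\PP(1),
\end{equation}
so these two sequences of laws are mutually contiguous. By Pinsker's inequality, the total variation distance between $\PP_r$ and $\PP_{r'}$ is at most $\sqrt n\,\|r-r'\|/2$.

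Let $\overline\RR{}^q=\RR^q\cup\{\infty\}$ be the one-point compactification, with $\infty+y=\infty$ and $|\infty|=\infty$. A \textsl{loss} is a real continuous function $\ell$ on $\overline\RR{}^q$, and we write $R_n(\ell,r)=\EE_r\,\ell(\xi_n(r))$. The total variation bound shows that $R_n(\ell,\cdot)$ is continuous on $\cC_w$. Together with Fatou's lemma, it also shows that $r\mapsto\PP_r(|\xi_n(r)|>H_n)$ is lower semicontinuous for any statistic $H_n$.

\begin{lemma}\label{lem:top}
Let $w\in\cI$.
\begin{itemize}
\item[a)] The set $\cC_w\setminus\cC_w^0$ is a meagre linear subspace of $\cC_w$.
\item[b)] Every non-empty open $O\subset\cC_w$ meets $\cC_u^0$ for all $u$ in some interval $(c,w]\subset\cI$.
\item[c)] Every $g\in\cR_w$ is a $\|\cdot\|$-limit of functions in $\cC_w$ that agree with $g$ on $[w,\infty)$.
\item[d)] Let $\phi_n$ be lower semicontinuous functions on $\cC_w$, and suppose that $\{r:\limsup_n\phi_n(r)<\rho\}$ is not meagre. Then there is a non-empty open $O\subset\cC_w$ such that
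\[
\limsup_{n\to\infty}\phi_n(r+g/\sqrt n)\le\rho\qquad\text{for all }r\in O,\ g\in\cC_w .
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) By continuity of its elements and \textbf{C2}, the set is the increasing union of the spaces $\cC_{w-1/k}$. These are proper closed subspaces, hence nowhere dense.

b) The translates $h(\cdot+\eta)$ converge to $h$ in $\cC_w$ as $\eta\downarrow0$. So $O$ meets $\cC_c$ for some $c\in(a,w)$. For $u\in(c,w]$, the set $O\cap\cC_u$ is non-empty and open in $\cC_u$. It meets $\cC_u^0$ by a) and Baire's theorem.

c) Smooth functions with compact support in $(-\infty,w)$ are dense in $L^2$ of any finite Borel measure on that interval. Apply this to $g$ minus its affine part.

d) The closed sets $\{r:\phi_n(r)\le\rho\text{ for all }n\ge N\}$, $N\ge1$, cover a non-meagre set. So one of them has a non-empty interior $O$. If $r\in O$, then $r+g/\sqrt n\in O$ for all large $n$.
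\end{proof}

The next lemma passes to a Gaussian problem with two nested models. We average over $r$ to remove superefficiency, as in the almost everywhere convolution theorem (van der Vaart, 1998, Chapter 8).

\begin{lemma}\label{lem:limit}
Let $u<w$ be in $\cI$, let $\Delta=S_w-S_u$, and let $O$ be an open subset of $\cC_w$ that meets $\cC_u$. There are jointly defined random elements $Z\sim\cN(0,S_u)$, $D\sim\cN(0,\Delta)$ and $\zeta\in\overline\RR{}^q$ such that $Z$ is independent of $D$, $Z$ is independent of $\zeta$, and, for every loss $\ell$ and $t\in\RR^q$,
\begin{align}
\EE\,\ell(Z+\zeta)&\le\sup_{r\in\cC_u^0}\ \limsup_n R_n(\ell,r),\label{eq:null}\\
\EE\big\{\ell(Z+\zeta-\Delta t)\exp(t^\top D-t^\top\Delta t/2)\big\}&\le\sup_{r\in O\cap\cC_u^0}\ \sup_{g\in\cC_w}\ \limsup_nR_n\Big(\ell,r+\frac g{\sqrt n}\Big).\label{eq:alt}
\end{align}
\end{lemma}

\begin{proof}
\textit{Step 1: a prior.} Fix $r_*\in O\cap\cC_u$. Let $g_1,g_2,\dots$ be a dense sequence in $\cC_u$ that contains the functions $1$ and $x$, with $g_1\in\cC_u^0$. Take a complete translation-invariant metric on $\cC_u$, and $\eta>0$ such that the closed $\eta$-ball about $r_*$ lies in $O$. Choose $\epsilon_j>0$ such that $yg_j$ is within $2^{-j}\eta$ of zero whenever $|y|\le\epsilon_j$. For independent $U_j$, uniform on $[-1,1]$, the series
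\[
r_U=r_*+\sum_{j\ge1}\epsilon_jU_jg_j
\]
converges to an element of $O\cap\cC_u$. Given $U_2,U_3,\dots$, at most one value of $U_1$ puts $r_U$ in the subspace $\cC_u\setminus\cC_u^0$. Hence $r_U\in\cC_u^0$ almost surely.

\textit{Step 2: averaged risks.} For $g\in\cR_w$, let $\overline R_n(\ell,g)$ be the mean over $U$ of $R_n(\ell,r_U+g/\sqrt n)$. If $\tau(g)=\tau(g')$, the total variation bound gives
\begin{equation}\label{eq:lip}
|\overline R_n(\ell,g)-\overline R_n(\ell,g')|\le\|g-g'\|\,\sup|\ell|\qquad\text{for all }n.
\end{equation}
By Fatou's lemma for bounded functions, $\limsup_n\overline R_n(\ell,0)$ is at most the right side of \eqref{eq:null}. Likewise, $\limsup_n\overline R_n(\ell,g)$ is at most the right side of \eqref{eq:alt} for $g\in\cC_w$. By \eqref{eq:lip} and Lemma \ref{lem:top} c), this last bound extends to all $g\in\cR_w$.

If $g$ is a finite linear combination of the $g_j$, adding $g/\sqrt n$ to $r_U$ shifts finitely many $U_j$ by $O(n^{-1/2})$. This changes the law of $U$ by $o(1)$ in total variation, so
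\begin{equation}\label{eq:inv}
\overline R_n(\ell,g)-\overline R_n(\ell,0)\to0 .
\end{equation}
By Lemma \ref{lem:top} c), and since $1$ and $x$ are among the $g_j$, every $g\in\cR_u$ is a $\|\cdot\|$-limit of such combinations with the same value of $\tau$. Hence \eqref{eq:lip} extends \eqref{eq:inv} to all $g\in\cR_u$.

\textit{Step 3: the limit.} Draw $U$, and then a sample with regression function $r_U$. By \eqref{eq:clt} and compactness of $\overline\RR{}^q$, along a subsequence,
\[
\big(\xi_n(r_U),\,W_n(\chi_u),\,W_n(\chi_w-\chi_u)\big)\convd(\xi,Z,D),
\]
with $(Z,D)$ as in \eqref{eq:clt}. Put $\zeta=\xi-Z$. Then \eqref{eq:null} follows from Step 2.

Now $\overline R_n(\ell,g)$ is the expectation of $\ell(\xi_n(r_U)-\tau(g))$ times the likelihood ratio in \eqref{eq:lan}. These ratios and their limit have mean one, so they are uniformly integrable. For $g=t^\top(\chi_w-\chi_u)$ we have $\tau(g)=\Delta t$ and $\|g\|^2=t^\top\Delta t$. Thus $\overline R_n(\ell,g)$ converges along the subsequence to the left side of \eqref{eq:alt}, and \eqref{eq:alt} follows from Step 2.

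\textit{Step 4: independence.} The same argument with $g=t^\top\chi_u$, combined with \eqref{eq:inv}, gives
\[
\EE\big\{\ell(\xi-S_ut)\exp(t^\top Z-t^\top S_ut/2)\big\}=\EE\,\ell(\xi).
\]
This is an equality of measures, so it holds for all bounded Borel functions. Apply it to $f(x)=\exp(iy^\top x)$, with $f(\infty)=0$, to obtain
\[
\EE\{f(\xi)\exp(t^\top Z)\}=\EE f(\xi)\,\exp(iy^\top S_ut+t^\top S_ut/2).
\]
Both sides are entire in $t$. Taking $t=i(y'-y)$ yields
\[
\EE\{f(\zeta)\exp(iy'^\top Z)\}=\big\{\EE f(\xi)\exp(y^\top S_uy/2)\big\}\exp(-y'^\top S_uy'/2).
\]
The case $y'=0$ identifies the factor in braces on the right as $\EE f(\zeta)$. So the law of $(\zeta,Z)$ is the product of its marginals on $\RR^q\times\RR^q$. By subtraction, the same is true on $\{\infty\}\times\RR^q$.
\end{proof}

The following change of measure produces the constant $2$ in \eqref{eq:main}. From now on, $Z^w$ denotes a $\cN(0,S_w)$ vector.

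\begin{lemma}\label{lem:tilt}
Let $u_k\uparrow w$ with $u_k<w$, and put $\delta_k=s(w)-s(u_k)$. Let $(Z_k,D_k,\zeta_k)$ be given by Lemma \ref{lem:limit} for $u=u_k$. Let $0<B<B'$, and suppose that
\begin{equation}\label{eq:small}
\PP(|\zeta_k|>\eta)=O\big(\exp\{-B'/(2\delta_k)\}\big)\qquad\text{for every }\eta>0 .
\end{equation}
If, for a loss $\ell$, the right side of \eqref{eq:alt} is at most $\rho$ for all large $k$, then
\[
\rho\ge\min_{|y|^2=B}\EE\,\ell(Z^w-y).
\]
\end{lemma}

\begin{proof}
Let $\mu_k$ be the largest eigenvalue of $\Delta_k=S_w-S_{u_k}$. We claim that $\mu_k/\delta_k\to1$. This is trivial if $q=1$. If $q=2$, then $A$ is invertible and
\[
\frac{\Delta_k}{\PP(u_k\le X<w)}=\sigma^2AM_w^{-1}\,\EE\big(\tX\tX^\top\mid u_k\le X<w\big)\,M_{u_k}^{-1}A^\top\longrightarrow\sigma^2vv^\top,
\]
where $v=AM_w^{-1}(1,w)^\top\ne0$. The limit has rank one, which proves the claim.

Let $y_k$ be an eigenvector for $\mu_k$ with $|y_k|^2=B$, and put $t_k=y_k/\mu_k$. Then $\Delta_kt_k=y_k$ and $t_k^\top\Delta_kt_k=B/\mu_k$. Let $\mathbb Q_k$ be the probability with density $\exp\{t_k^\top D_k-B/(2\mu_k)\}$. Since $Z_k$ is independent of $D_k$, its law under $\mathbb Q_k$ is still $\cN(0,S_{u_k})$. For $1<p<B'/B$, H\"older's inequality gives
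\[
\mathbb Q_k(|\zeta_k|>\eta)\le\Big[\exp\Big(\frac{pB}{2\mu_k}\Big)\,\PP(|\zeta_k|>\eta)\Big]^{1-1/p}.
\]
This tends to zero by \eqref{eq:small}, the claim, and $\delta_k\to0$. Since $\ell$ is bounded and uniformly continuous on $\RR^q$, \eqref{eq:alt} gives
\[
\rho\ge\EE_{\mathbb Q_k}\ell(Z_k+\zeta_k-y_k)=\EE\,\ell(Z^w-y_k)+o(1).\qedhere
\]
\end{proof}

For normal limits we use a version of Bahadur's testing argument.

\begin{lemma}\label{lem:bahadur}
Let $w\in\cI$, and let $\mathcal B$ be the set of $r\in\cC_w$ at which no subsequence of $|\xi_n(r)|$ tends to infinity in probability. If $\mathcal B$ is not meagre, there is a non-empty open $O\subset\cC_w$ with the following property: if $r\in O$ and $\xi_n(r)\convd\cN(\mu,V)$, then $S_w\preceq V$.
\end{lemma}

\begin{proof}
By a diagonal argument, each $r\in\mathcal B$ satisfies $\limsup_n\PP_r(|\xi_n(r)|>K)<1-1/K$ for some integer $K\ge2$. So a single $K$ works on a non-meagre set. Take $O$ from Lemma \ref{lem:top} d), applied to these probabilities with $\rho=1-1/K$.

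Let $r\in O$ have the stated limit. Fix a unit vector $y$, a function $g\in\cC_w$ with $\tau(g)=S_wy$, and $t>0$. Put $r_n=r+tg/\sqrt n$. Since $\xi_n(r_n)=\xi_n(r)-tS_wy$, the events
\[
E_n=\{y^\top\xi_n(r)\ge t\,y^\top S_wy-K\}
\]
satisfy $\liminf_n\PP_{r_n}(E_n)\ge1/K$. Under $\PP_{r_n}$, the variable $\log(d\PP_{r_n}/d\PP_r)$ converges to $\cN(t^2\|g\|^2/2,\,t^2\|g\|^2)$. It therefore exceeds $x=t^2\|g\|^2/2+z(1/K)\,t\|g\|$ with limiting probability $1/(2K)$. For large $t$ it follows that
\[
\frac{\exp(-x)}{2K}\le\liminf_n\PP_r(E_n)\le\exp\Big\{-\frac{(t\,y^\top S_wy-K-|\mu|)^2}{2\,y^\top Vy}\Big\},
\]
where the right side is zero if $y^\top Vy=0$. Take logarithms, divide by $t^2$ and let $t\to\infty$. This gives $y^\top Vy\ge(y^\top S_wy)^2/\|g\|^2$. By Lemma \ref{lem:top} c), we may let $g$ tend to $y^\top\chi_w$, whose squared norm is $y^\top S_wy$. Hence $y^\top Vy\ge y^\top S_wy$.
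\end{proof}

\subsection{Proof of Theorem \ref{thm:risk} and Corollary \ref{cor:risk}}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
\textit{Sufficiency in a).} Fix $w\in\cI$. Since $L_e(w)\le e(w)<\infty$, Lemma \ref{lem:local} applies. If $u_0=w$, the risk of $T^w$ is at most $s(w)+e(w)$. If $u_0\in(c_{j-1},c_j]$, by \eqref{eq:pj} it is at most
\[
s(c_j)+2\delta_jp_j\le s(u_0)+(1+2\delta_j)\,p_j\le s(u_0)+e(u_0).
\]
Thus $T^w$ satisfies \eqref{eq:attain} for $u_0\in(c_0,w]$, and gluing completes the construction.

For the rest of the proof the errors are normal, and $\ell_K(x)=\min(|x|^2,K)$. Suppose that $R(T,r)\le s(u)+e(u)$ on $\cC_u^0$. Applying \eqref{eq:null} to $\ell_K$ and letting $K\to\infty$ gives $\EE|Z+\zeta|^2\le s(u)+e(u)$. Since $Z$ is centred and independent of $\zeta$,
\begin{equation}\label{eq:zeta}
\EE|\zeta|^2\le e(u).
\end{equation}

\textit{Part b).} Take $s(w)<\rho<s(w)+L_e(w)$, and then $\rho-s(w)<B<B'<L_e(w)$. If $|y|^2=B$, then $\EE|Z^w-y|^2=s(w)+B>\rho$. By Dini's theorem there is a $K$ with
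\begin{equation}\label{eq:dini}
\min_{|y|^2=B}\EE\,\ell_K(Z^w-y)>\rho .
\end{equation}
Suppose that $\{r\in\cC_w:R(T,r)<\rho\}$ is not meagre. Lemma \ref{lem:top} d), with $\phi_n=R_n(\ell_K,\cdot)$, gives a non-empty open set $O$ for which the right side of \eqref{eq:alt}, with $\ell=\ell_K$, is at most $\rho$.

Since $B'<L_e(w)$, there are $u_k\uparrow w$, $u_k<w$, with $e(u_k)\le\exp\{-B'/(2\delta_k)\}$, where $\delta_k=s(w)-s(u_k)$. By Lemma \ref{lem:top} b), Lemma \ref{lem:limit} applies to $O$ and $u_k$ for large $k$. Chebyshev's inequality and \eqref{eq:zeta} give \eqref{eq:small}, so Lemma \ref{lem:tilt} contradicts \eqref{eq:dini}. Hence $R(T,r)\ge\rho$ for generic $r$. Letting $\rho$ increase to $s(w)+L_e(w)$ along a sequence proves b).

\textit{Necessity in a).} Given $u\in\cI$, apply Lemma \ref{lem:limit} with any $w\in(u,\gamma)$ and $O=\cC_w$. Then \eqref{eq:zeta} shows that $e(u)\ge0$. This proves \eqref{eq:main} where $L_e(w)=0$. Where $L_e(w)>0$, part b) and Lemma \ref{lem:top} a) give an $r\in\cC_w^0$ with $s(w)+L_e(w)\le R(T,r)\le s(w)+e(w)$.
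\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
a) For such a function, $L_e\equiv0$.

b) Suppose that a strictly increasing sequence in $E$ converges to $w\in\cI$. Apply Theorem \ref{thm:risk} b) with $e=0$ on $E$ and $e=\infty$ elsewhere. Since $L_e(w)=\infty$, the risk is infinite at some $r\in\cC_w^0$. If there is no such sequence, every $w\in\cI$ is the right endpoint of an open interval that misses $E$. Then $e=\ind_{\cI\setminus E}$ has $L_e\equiv0$ and is attainable. The same intervals show that $E$ is nowhere dense. Those attached to distinct points of $E$ are disjoint, so $E$ is countable.

c) We have $L_{e'}\le L_{e/2}=L_e\le e'\le e$, so $e'$ is attainable. For each $w$, finiteness of $L_e(w)$ implies that $e$ is locally bounded away from zero on some interval $(c,w)$. On that interval $e>0$ and $L_e=0$. As in b), the set $\{e=0\}\cup\{L_e>0\}$ is countable.
\end{proof}

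\subsection{Proof of Theorems \ref{thm:normal} and \ref{thm:ci}}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
a) By Lemma \ref{lem:pilot}, $\PP(\lceil\widetilde u_n\rceil=\lceil u_0\rceil)\to1$. Apply \eqref{eq:ls} with $v=\lceil u_0\rceil$ and $A$ the identity matrix.

b) Fix $w\in\cI$. The set $\mathcal B$ of Lemma \ref{lem:bahadur} contains $\cC_w^0$, so it is not meagre. By Lemma \ref{lem:top} b), the resulting open set meets $\cC_u^0$ for all $u$ in some $(c(w),w]$. Hence $S_w\preceq V(u)$ on that interval. Take the grid given by Lemma \ref{lem:cover}. If the cell of $u$ is contained in $(c(w),w]$, then $S_{\lceil u\rceil}\preceq S_w\preceq V(u)$.

c) If the conclusion fails at $w$, Lemma \ref{lem:bahadur} supplies an open set $O$. It contains a function $\theta^\top\tx+h\in\cC_u^0$ for some $u\in(a,w)$. Approximate $h$ uniformly by a continuous, compactly supported, piecewise linear function vanishing on $[u,\infty)$. If the approximation is close enough, the resulting $r$ lies in $O$ and has threshold $u_0\in(a,u]$. Lemma \ref{lem:bahadur} then gives $S_w\preceq S_{u_0}$, which is false because $u_0<w$.
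\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
Write $H(u)=z(\nu)\sqrt{s(u)}+e(u)$ and, for given $w$, $H_*=z(\nu)\sqrt{s(w)}$.

\textit{Sufficiency in a).} Fix $w\in\cI$ and take $T^w$ from Lemma \ref{lem:local}. For large $j$ we have $p_j\le\nu/2$, and we put $H^{(j)}=z(\nu-p_j)\sqrt{s(c_j)}$. For the other indices, including $j=\infty$, put $H^{(j)}=H_*$. Let $H_n=H^{(J)}$.

The map $(p,x)\mapsto z(\nu-p)\sqrt x$ is Lipschitz on $[0,\nu/2]\times[s(c_0),s(w)]$. By \eqref{eq:pj} and $\delta_j\to0$, there are therefore $C$ and $j_0$ such that
\[
H^{(j)}\le z(\nu)\sqrt{s(u)}+Cp_j\le H(u)\qquad\text{for }j>j_0,\ u\in(c_{j-1},c_j].
\]
If $u_0$ lies in one of these intervals, Lemma \ref{lem:local} a) shows that the limiting coverage is at least $\PP(|Z|\le H^{(j)})-\PP(\zeta\ne0)\ge1-\nu$. If $u_0=w$, Lemma \ref{lem:local} b) gives $H_n\to H_*$ in probability and $\xi_n(r)\convd\cN(0,s(w))$. So \eqref{eq:ci} holds for $u_0\in(c_{j_0},w]$, and gluing completes the construction.

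For the rest of the proof the errors are normal. For $H\ge0$ and $\eta>0$, consider the loss $\ell_{H,\eta}(x)=\min\{1,(|x|-H-\eta)_+/\eta\}$. It satisfies
\begin{equation}\label{eq:ramp}
\ind_{\{|x|\ge H+2\eta\}}\le\ell_{H,\eta}(x)\le\ind_{\{|x|>H_n\}}+\ind_{\{H_n>H+\eta\}} .
\end{equation}
Suppose that \eqref{eq:ci} holds on $\cC_u^0$, which forces $H(u)\ge0$. Apply \eqref{eq:null} to $\ell_{H(u),\eta}$ and let $\eta\downarrow0$, to get $\PP(|Z+\zeta|\le H(u))\ge1-\nu$. The function $f_u(y)=\PP(|Z+y|\le H(u))$ is non-increasing in $|y|$. By independence, for every $\eta'>0$,
\begin{equation}\label{eq:anderson}
1-\nu\le\EE f_u(\zeta)\le f_u(0)-\{f_u(0)-f_u(\eta')\}\,\PP(|\zeta|>\eta').
\end{equation}

\textit{Part b).} Let $\rho<1-\Phi(z(\nu)-\omega)+\Phi(-z(\nu)-\omega)$. By the first inequality in \eqref{eq:ramp}, we can choose $0<B<B'<L_e(w)$ and $\eta>0$ such that $\ell=\ell_{H_*,\eta}$ satisfies
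\begin{equation}\label{eq:ciloss}
\EE\,\ell(Z^w\pm\sqrt B)>\rho .
\end{equation}
Put $\phi_n(r)=\PP_r(|\xi_n(r)|>H_n)$, and suppose that $\{r\in\cC_w:\limsup_n\phi_n(r)<\rho\}$ is not meagre. Take $O$ from Lemma \ref{lem:top} d). Choose $u_k\uparrow w$, $u_k<w$, with $e(u_k)\le\exp\{-B'/(2\delta_k)\}$, where $\delta_k=s(w)-s(u_k)$. Then $H(u_k)\to H_*$, and Lemma \ref{lem:limit} applies to $O$ and $u_k$ for large $k$.

Bounding the normal density gives $f_{u_k}(0)-(1-\nu)\le e(u_k)/\sqrt{s(u_k)}$. Also, $f_{u_k}(0)-f_{u_k}(\eta')$ has a positive limit for every $\eta'>0$. So \eqref{eq:anderson} implies \eqref{eq:small}.

For large $k$ we have $H(u_k)<H_*+\eta$. Hence $\PP_r(H_n>H_*+\eta)\to0$ for $r\in O\cap\cC_{u_k}^0$, and by contiguity the same holds under $r+g/\sqrt n$ for every $g\in\cC_w$. By \eqref{eq:ramp} and the choice of $O$, the right side of \eqref{eq:alt} is then at most $\rho$. Lemma \ref{lem:tilt} now contradicts \eqref{eq:ciloss}. Thus $\limsup_n\phi_n(r)\ge\rho$ for generic $r$, and b) follows by letting $\rho$ increase along a sequence.

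\textit{Necessity in a).} Given $u\in\cI$, apply Lemma \ref{lem:limit} with any $w\in(u,\gamma)$ and $O=\cC_w$. Then \eqref{eq:anderson} gives $f_u(0)\ge1-\nu$, that is, $e(u)\ge0$. If $L_e(w)>0$ for some $w$, part b) and Lemma \ref{lem:top} a) give an $r\in\cC_w^0$ at which the coverage requirement in \eqref{eq:ci} fails.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Armstrong, T. B., Kline, P. and Sun, L. (2024). Adapting to misspecification. arXiv:2305.14265.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. \textit{Ann. Math. Statist.}, 35, 1545--1552.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \textit{Recent Advances in Statistics}, 511--528. Academic Press.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. \textit{Ann. Statist.}, 12, 864--879.

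Boente, G., Leonardi, F., Rodriguez, D. and Sued, M. (2023). Threshold detection under a semiparametric regression model. arXiv:2310.18733.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Ann. Statist.}, 24, 2524--2535.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. \textit{Ann. Statist.}, 25, 2607--2625.

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. \textit{Ann. Statist.}, 21, 520--533.

Donoho, D. L. (1988). One-sided inference about functionals of a density. \textit{Ann. Statist.}, 16, 1390--1420.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators. Part I: The Bayes case. \textit{J. Amer. Statist. Assoc.}, 66, 807--815.

H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \textit{Z. Wahrsch. Verw. Gebiete}, 14, 323--330.

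Hansen, B. E. (2000). Sample splitting and threshold estimation. \textit{Econometrica}, 68, 575--603.

Hidalgo, J., Lee, J. and Seo, M. H. (2019). Robust inference for threshold regression models. \textit{J. Econometrics}, 210, 291--309.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. \textit{Ann. Math. Statist.}, 23, 396--407.

Hu\v skov\'a, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \textit{Univ. California Publ. Statist.}, 1, 277--329.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \textit{Ann. Math. Statist.}, 31, 140--150.

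Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \textit{J. Econometrics}, 142, 201--211.

Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$-value based threshold estimation in regression settings. \textit{Electron. J. Stat.}, 7, 2477--2515.

Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. \textit{Biometrika}, 98, 887--900.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \textit{Ann. Statist.}, 18, 925--938.

van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. \textit{Ann. Statist.}, 43, 713--740.

Vovk, V. (2009). Superefficiency from the vantage point of computability. \textit{Statist. Sci.}, 24, 73--86.

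\endgroup

\end{document}
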